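# On the Parity of the Dimension in Pathfollowing with the Standard Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Examples show that the standard embedding can succeed without the Enlarged Mangasarian-Fromovitz Constraint Qualification if one follows generalized critical points. We ask when this is guaranteed for inequality constraints on a ball in $\mathbb R^n$. The answer depends on the parity of $n$. For odd $n$, the connected component of the starting point reaches $t=1$ for every objective under a condition on the bounding sphere alone, for instance if the sphere is feasible. For even $n$, every nondegenerate infeasible local extremum of the constraint violation inside the ball, with a single most violated constraint, traps this component for some strongly convex polynomial objective. For one constraint and $n\ge2$ we determine exactly which nondegenerate data near the sphere guarantee success.

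**Keywords:** Nonlinear optimization, pathfollowing methods, standard embedding, generalized critical points, Brouwer degree

## 1 Introduction

Let $B:=\{x\in\mathbb R^n\mid\|x\|^2\le q\}$, $q>0$, with interior $B^\circ$ and boundary $S$. We study the problem

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in B\mid g_j(x)\le0,\ j\in J\},$$

where $J:=\{1,\dots,s\}$ and $f,g_j\in C^2(\mathbb R^n,\mathbb R)$. Fix a starting point $x^0\in B^\circ\setminus\{0\}$ and weights $w_j>0$. The modified standard embedding of Fandom Noubiap [4], where $w_j=|g_j(x^0)|$, is

$$\hat P(t)\qquad \min\{F(x,t)\mid G_j(x,t)\le0,\ j=1,\dots,s+1\},\qquad t\in[0,1],$$

with

$$F:=tf(x)+(1-t)\|x-x^0\|^2,\qquad G_j:=tg_j(x)+(t-1)w_j\ \ (j\in J),\qquad G_{s+1}:=\|x\|^2-q.$$

Let $\Sigma$ be the set of its generalized critical points (g.c. points) with $0\le t<1$, and let $C$ be the connected component of $(x^0,0)$ in $\Sigma$. For problems that are regular in the sense of Jongen, Jonker and Twilt [9], $C$ is the set traced by the algorithm PATH III [6]. We call the embedding **successful** if $\sup\{t\mid(x,t)\in C\}=1$. The closure of $C$ then contains a point $(x,1)$, and $x$ is a g.c. point of (P), in particular a feasible point.

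The existence theorems for paths in [1], [4], [5] and [6] require the Mangasarian-Fromovitz Constraint Qualification (MFCQ) on all parametric feasible sets. In [4] this is derived from the Enlarged MFCQ (EnMFCQ), which forces these sets to be homeomorphic to a ball. The homotopy methods in [12] and [15] also restrict the geometry of the constraints. Yet in Example 3.2 of [4] the EnMFCQ fails, and a curve of g.c. points passes through several singularities and arrives at $t=1$. That example has one variable. Is its success an accident of dimension one?

We show that part of the phenomenon survives in every odd dimension. Let $v(x):=\max_{j\in J}g_j(x)/w_j$ be the violation, so that $x\in B$ is infeasible when $v(x)>0$.

**(I)** Let $n$ be odd. Suppose that the infeasible critical points of $v|_S$ are nondegenerate (Definition 3.5) and that at most one has even index. Then the embedding is successful for every $f$ (Theorem 3.6). Nothing is assumed inside the ball, where $v$ may have any number of infeasible local minimizers. For $n=1$, $M\neq\emptyset$ suffices.

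**(II)** Let $n$ be even. Each nondegenerate infeasible critical point of $v$ in $B^\circ$ with even index and a single most violated constraint traps $C$ for some strongly convex polynomial $f$ (Theorem 4.3).

**(III)** Let $s=1$ and $n\ge2$. Nondegenerate data near $S$ guarantee success, for all feasible continuations into the ball and all objectives, if and only if $n$ is odd and the condition in (I) holds (Theorem 4.5).

To our knowledge, (I) is the first guarantee for this embedding without a constraint qualification inside the ball. Unlike [4], we do not assume $M\subset B^\circ$, and we need no regularity of the parametric problem.

The tools are classical. The indices of critical points and their local changes along the g.c. set are due to [9]. The closure of the stationary set is generically a manifold whose boundary consists of the violations of the MFCQ [9], [7]. We use a homogeneous, signed form of the Kojima mapping [10], orientation arguments as in [3], and a separation argument from global bifurcation theory [13]. The parity enters as in the hairy ball theorem; it also plays a role for singular curves of mappings into the plane [11]. Boundary conditions for homotopy methods go back to Smale [14].

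Chapter 2 collects the background. Chapter 3 derives invariants of the components of the g.c. set and proves (I). Chapter 4 proves (II) and (III), and Chapter 5 contains conclusions.

## 2 Theoretical Background

Consider a one-parametric problem with $C^2$ data,

$$\min\{F(x,t)\mid G_j(x,t)\le0,\ j=1,\dots,p\}.\tag{2.1}$$

Let $J_0$ denote the active index set. A feasible pair $(x,t)$ is a **g.c. point** if the vectors $D_xF$ and $D_xG_j$, $j\in J_0$, are linearly dependent. These points form a closed set $\Sigma_{gc}$. A g.c. point is **nondegenerate** if

- the vectors $D_xG_j$, $j\in J_0$, are linearly independent (LICQ);
- all multipliers in $D_xF+\sum_{j\in J_0}\lambda_jD_xG_j=0$ are nonzero;
- the Hessian of the Lagrangian is nonsingular on the tangent space.

We then write $LI$ for the number of negative multipliers and $QI$ for the number of negative eigenvalues of the restricted Hessian [9]. The same definitions apply with equality constraints, whose multipliers may vanish.

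We use the standard properties of the Brouwer degree [2]. The degree *at* a compact, relatively open set of zeros is the degree on a small neighbourhood of that set. We also need three known facts.

**Lemma 2.1** (cf. [2], §29) *If a connected component of a compact metric space is disjoint from a closed set $Z$, then it lies in an open and closed set disjoint from $Z$.*

**Lemma 2.2** *Let $\Lambda$ be symmetric and let $E$ have full column rank. Then $\det\begin{pmatrix}\Lambda&E\\-E^T&0\end{pmatrix}$ has the sign of the determinant of the form $\Lambda$ restricted to $\ker E^T$.*

This follows by choosing a basis in which $E=\binom 0I$.

**Theorem 2.3** (disc theorem, cf. [8], Chapter 8, §3) *Let $\Delta$ be a closed ball of dimension $n-1\ge2$. Let $a_0,a_1$ and $b_0,b_1$ be two pairs of smooth embeddings $\Delta\to S$, each pair with disjoint images, such that $a_k$ and $b_k$ induce the same orientation. Then a diffeomorphism of $S$ isotopic to the identity carries $a_k$ to $b_k$, $k=0,1$.*

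Using a collar, this diffeomorphism extends to $B$.

## 3 On the connected components of the set of g.c. points

### 3.1 Preliminary outline

We begin with the general problem (2.1). Let $T>0$, and let $K$ be a compact, relatively open subset of $\Sigma_{gc}\cap\{0\le t\le T\}$. Assume that the points of $K$ with $t\in\{0,T\}$ are nondegenerate.

**Definition 3.1** A **sign pattern** $\sigma$ consists of continuous functions $\sigma_j:K\cap\{G_j=0\}\to\{1,-1\}$, $j=1,\dots,p$. For $t\in\{0,T\}$, let $N_\sigma(t)$ be the sum of $(-1)^{LI+QI}$ over the points of $K$ with parameter $t$ at which $\operatorname{sign}\lambda_j=\sigma_j$ for all $j\in J_0$.

Extend each $\sigma_j$ continuously to $\mathbb R^{n+1}$ so that it is locally constant near $K\cap\{G_j=0\}$. With $\beta_j^+=\max\{\beta_j,0\}$ and $\beta_j^-=\min\{\beta_j,0\}$, put

$$\mathcal H_\sigma(x,\beta,\mu,t):=\begin{bmatrix}\mu D_x^TF+\sum_j\sigma_j\beta_j^+D_x^TG_j\\ \beta_j^--G_j,\quad j=1,\dots,p\\ \mu+\sum_j\beta_j^+-1\end{bmatrix},\qquad \mathcal H^0_\sigma(x,\beta,t):=\mathcal H_\sigma(x,\beta,0,t).$$

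If $(x,t)$ is near $K$ and belongs to a zero of $\mathcal H_\sigma$, then it is a g.c. point. If moreover $\mu=0$, the LICQ fails there. Let $d_\sigma$ be the degree of $\mathcal H^0_\sigma$ at its zeros over $K$. These zeros have $0<t<T$, so they form a compact, relatively open set of zeros.

**Theorem 3.2** *For every sign pattern,*

$$N_\sigma(0)-N_\sigma(T)=d_\sigma\qquad\text{and}\qquad d_{-\sigma}=(-1)^nd_\sigma .$$

*Hence $N_\sigma-(-1)^nN_{-\sigma}$ has the same value at $t=0$ and at $t=T$, whatever singularities lie in between.*

**Proof:** The mapping $\mathcal H^0_{-\sigma}$ arises from $\mathcal H^0_\sigma$ by changing the sign of the first $n$ components. This gives the second formula.

Choose a bounded open neighbourhood $U$ of $K$ so small that

1. $\sigma_j\ne0$ on $\bar U\cap\{G_j=0\}$;
2. all g.c. points in $\bar U$ with $0\le t\le T$ belong to $K$;
3. the LICQ holds at all feasible points of $\bar U$ with $t\le0$.

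For $0\le\theta\le T$, consider the mapping

$$\mathcal A_\theta(x,\beta,\mu,t):=\big(\mathcal H_\sigma(x,\beta,\mu,t),\ \min\{\mu,\theta-t\}\big).$$

At a zero over $\bar U$ we have $\mu\ge0$ and $t\le\theta$. The case $t<0$ would give $\mu=0$, contrary to 3. So $(x,t)\in K$, and $\beta,\mu$ are bounded. Therefore the degree of $\mathcal A_\theta$ over $U$ is independent of $\theta$.

A point of $K$ with $t=\theta\in\{0,T\}$ carries a zero exactly if it is counted in $N_\sigma(\theta)$. This zero is unique and has $\mu>0$. Near it, the last component of $\mathcal A_\theta$ is $\theta-t$. Substitute $\beta_j=\mu\gamma_j$ for $j\in J_0$, which preserves orientation. The Jacobian of $\mathcal H_\sigma$ with respect to $(x,\beta,\mu)$ then has a determinant which is a positive multiple of

$$\det\begin{pmatrix}\Lambda&E\operatorname{diag}(\sigma_j)\\-E^T&0\end{pmatrix}.$$

Here $\Lambda$ is the Hessian of the Lagrangian and the columns of $E$ are the active gradients. By Lemma 2.2 the sign is $(-1)^{LI+QI}$. So these zeros contribute $-N_\sigma(\theta)$ in total.

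The mapping $\mathcal A_0$ has no further zeros. The remaining zeros of $\mathcal A_T$ have $\mu=0$ and $t<T$, and near them $\mathcal A_T=(\mathcal H_\sigma,\mu)$. This mapping is homotopic, with unchanged zeros, to $(\mathcal H^0_\sigma,\mu)$. Interchanging the variables $\mu$ and $t$ shows that its degree is $-d_\sigma$. Thus $-N_\sigma(0)=-N_\sigma(T)-d_\sigma$. ∎

### 3.2 Problems without equality constraints

We return to $\hat P(t)$. For $t>0$ its feasible set is $\{x\in B\mid v(x)\le(1-t)/t\}$. At a feasible point, a constraint $j\in J$ is active exactly if

$$g_j(x)/w_j=v(x)=(1-t)/t.\tag{3.1}$$

The connected components of $\{x\in B\mid v(x)>0\}$ will be called **obstacles**.

The problem $\hat P(0)$ has three g.c. points, namely $x^0$ and $x^\pm:=\pm\sqrt q\,x^0/\|x^0\|$. At $x^\pm$ the multiplier $\lambda$ satisfies $1+\lambda=\pm\|x^0\|/\sqrt q$, so it is negative, and the Hessian of the Lagrangian is $2(1+\lambda)I$. All three points are nondegenerate, with

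$$(-1)^{LI+QI}=1\ \text{ at }x^0,\qquad -1\ \text{ at }x^+,\qquad(-1)^n\ \text{ at }x^-.\tag{3.2}$$

Suppose that the embedding is not successful, and choose $T$ with $\sup_Ct<T<1$. By Lemma 2.1, $C$ lies in an open and closed subset $K$ of the compact set $\Sigma\cap\{t\le T\}$ that has no points with $t=T$. We may also require $K$ to avoid any given closed set that $C$ avoids. Theorem 3.2 applies to $K$, with $N_\sigma(T)=0$.

**Theorem 3.3** *Let $n$ be odd. Then the embedding is successful, or $C$ contains both $(x^+,0)$ and $(x^-,0)$.*

**Proof:** Suppose that it is not successful and that $C$ misses one of these points. Choose $K$ so that it misses this point too, and take $\sigma\equiv1$. By (3.2), $N_\sigma(0)=1$ and $N_{-\sigma}(0)\ge0$. But Theorem 3.2 gives $N_\sigma(0)+N_{-\sigma}(0)=0$. ∎

**Corollary 3.4** *For $n=1$ the embedding is successful if and only if $M\ne\emptyset$.*

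**Proof:** Necessity is clear. Suppose that $M\neq\emptyset$ and that the embedding is not successful. For $n=1$, every feasible point with an active constraint is a g.c. point. By Theorem 3.3, $C$ therefore contains all feasible pairs $(x^+,t)$ with $t<1$. Hence $v(x^+)>0$, and $C$ contains the curve $\big(x,1/(1+v(x))\big)$, where $x$ runs through the obstacle of $x^+$. This obstacle is an interval that ends at a zero of $v$. So $t\to1$ along the curve, a contradiction. ∎

**Definition 3.5** A point $x\in S$ is a **critical point of $v|_S$** if $(x,v(x))$ is a stationary (Karush-Kuhn-Tucker) point of

$$(P_S)\qquad\min\{r\mid g_j(x)-rw_j\le0,\ j\in J,\ \ \|x\|^2-q=0\}.$$

It is **nondegenerate** if it is nondegenerate for $(P_S)$ and the multiplier $\nu$ of the equality is nonzero. Its **index** is $QI$.

For $s=1$ these are the nondegenerate critical points of $g_1|_S$ at which $Dg_1\ne0$, with their Morse indices.

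**Theorem 3.6** *Let $n$ be odd. Assume that the critical points of $v|_S$ with $v>0$ are nondegenerate, and that each obstacle contains at most one of even index. Then the embedding is successful for every $f$. In particular, this holds whenever $S\subset M$.*

**Proof:** Suppose not, and choose $K$ as above.

*Step 1: choice of signs.* The points of $K$ at which some $j\in J$ is active form a compact set. By (3.1) they lie over finitely many obstacles $O_1,\dots,O_l$. For $\varepsilon\in\{1,-1\}^l$, define a sign pattern by $\sigma_j:=\varepsilon_i$ over $O_i$ for all $j\in J$, and $\sigma_{s+1}:=1$. The multipliers at $x^\pm$ are negative, so $d_\sigma=N_\sigma(0)=1$.

At a zero of $\mathcal H^0_\sigma$ some $j\in J$ is active, because $D_xG_{s+1}\ne0$ on $S$. The degree at the zeros over $O_i$ depends only on $\varepsilon_i$; call it $d_i(\varepsilon_i)$. Then

$$\sum_{i=1}^ld_i(\varepsilon_i)=1\qquad\text{for all }\varepsilon .$$

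It follows that $d_i(1)=d_i(-1)$ for all $i$, and that for some $i$

$$d_i(1)+d_i(-1)\ge2.\tag{3.3}$$

We fix this $i$.

*Step 2: zeros over $S$.* A zero with $x\in S\cap O_i$ yields multipliers for $(P_S)$, with $\nu$ a positive multiple of $\varepsilon_i\beta_{s+1}^+$. So $x$ is an infeasible critical point of $v|_S$, and $\varepsilon_i=\operatorname{sign}\nu$. Conversely, such a critical point determines $t$ by (3.1). If $(x,t)\in K$, it carries exactly one zero, for exactly one value of $\varepsilon_i$. We claim that this zero is regular with degree $(-1)^k$, where $k$ is the index of $x$.

First use the pattern $\tau$ with $\tau_j=1$ for $j\in J$ and $\tau_{s+1}=\operatorname{sign}\nu$. Put $\Gamma:=\sum_{j\in J_0}\tau_j\beta_jG_j$. At the zero we have $D_x\Gamma=0$ and

$$\kappa:=D_t\Gamma=\sum_{j\in J_0\cap J}\beta_j(g_j+w_j)>0.$$

In the Jacobian of $\mathcal H^0_\tau$, delete the rows and columns of the inactive constraints. This does not change the determinant. All rows but the last annihilate the vector $(0,\beta,0)$, and the last takes the value $1$ on it. Replacing the last row by the derivative of $D_t\Gamma$ with respect to $(x,\beta,t)$ therefore multiplies the determinant by $\kappa$. After the same permutation of rows and columns we obtain

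$$\begin{pmatrix}D^2_{(x,t)}\Gamma&E\operatorname{diag}(\tau_j)\\-E^T&0\end{pmatrix},\qquad E:=\big(D^T_{(x,t)}G_j\big)_{j\in J_0}.$$

The matrix $E$ has full column rank, by the LICQ for $(P_S)$ and the substitution $r=(1-t)/t$. Since $D_{(x,t)}\Gamma=(0,\kappa)$, the vectors in $\ker E^T$ have zero $t$-component. On this space, $D^2\Gamma$ is a positive multiple of the restricted Hessian of $(P_S)$. By Lemma 2.2 the degree for $\tau$ is $\operatorname{sign}\nu\cdot(-1)^k$.

If $\nu>0$, then locally $\sigma=\tau$. If $\nu<0$, then locally $\sigma=-\tau$, which multiplies the degree by $(-1)^n=-1$. The claim follows in both cases. By assumption, the zeros over $S$ thus contribute at most $1$ to the left side of (3.3).

*Step 3: zeros over $B^\circ$.* The zeros of Step 2 are isolated, so the remaining zeros over $O_i$ form a compact set. Near it $\beta_{s+1}^+=0$. There the two mappings for $\varepsilon_i=\pm1$ differ only in the sign of their first $n$ components. As $n$ is odd, their degrees cancel. This contradicts (3.3). ∎

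### 3.3 Problems with an equality constraint

Following [4], we write an equation $h(x)=0$ as the two inequalities $g_1:=h\le0$ and $g_2:=-h\le0$.

**Corollary 3.7** *Let $n$ be odd and $h\in C^2(\mathbb R^n,\mathbb R)$. Assume that $h|_S$ has at most one critical point with $h>0$ and at most one with $h<0$, each nondegenerate and with $Dh\ne0$. Then the embedding is successful for every $f$. Every accumulation point of $C$ at $t=1$ is a g.c. point of $\min\{f(x)\mid h(x)=0,\ x\in B\}$.*

**Proof:** The sign of $h$ is constant on each obstacle, so Theorem 3.6 applies. For $t<1$, at most one of $G_1,G_2$ is active. Hence the vectors $D_xF$ and $Dh$, together with $x^T$ if $x\in S$, are linearly dependent along $C$. This relation passes to the limit. ∎

**Example 3.8** Let $h(x)=a^Tx+b+\omega(x)$ with $|b|<\sqrt q\,\|a\|$, where $\omega$ is any $C^2$ function with compact support in $B^\circ$. For odd $n$ the embedding is successful, however many critical points $\omega$ creates.

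## 4 The limits of the standard embedding

Our counterexamples rest on the following criterion. Closures and boundaries of $W$ are taken relative to $B$.

**Lemma 4.1** *Let $W$ be open in $B$. Assume that on $\bar W$ we have $v>0$ and the maximum defining $v$ is attained only by one fixed index $j_0$. Put $g:=g_{j_0}$, and let $f_0\in C^2(\mathbb R^n,\mathbb R)$ satisfy:*

*(T1) $Df_0$ and $Dg$ are linearly independent on $\partial W$, and $Df_0,Dg,x^T$ are linearly independent on $\partial W\cap S$.*

*(T2) All zeros of $Df_0$ in $B$ lie in $W$.*

*(T3) Either (a) all critical points of $f_0|_S$ lie in $W$, or (b) $\bar W\subset B^\circ$ and $Df_0(x)x>0$ on $S$.*

*Then for all large $L$ the embedding with $f=Lf_0$ is not successful. For each such $L$, this persists under small changes of $x^0$ and $w$ and under $C^1(B)$-small changes of $f$ and the $g_j$.*

**Proof:** Choose $t_1\in(0,1)$ such that $G_j<0$ on $B\times[0,t_1]$ for all $j\in J$. As $L\to\infty$, the functions $F(\cdot,t)/(tL)$ tend to $f_0$ in $C^1(B)$, uniformly for $t\in[t_1,1]$. For large $L$ they therefore satisfy (T1), (T2) and, in case (a), (T3).

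Put $Y:=B$ in case (a) and $Y:=B^\circ$ in case (b). By (3.1), only $j_0$ and $s+1$ can be active over $\bar W$. Hence:

1. No point of $\Sigma$ with $t\ge t_1$ has $x\in\partial W$.
2. Every point of $\Sigma$ with $t=t_1$ and $x\in Y$ has $x\in W$.

Define

$$K:=\{(x,t)\in\Sigma\mid t\le t_1,\ x\in Y\}\cup\{(x,t)\in\Sigma\mid t\ge t_1,\ x\in W\}.$$

The second set is closed in $\Sigma$ by 1. The first is clearly closed in case (a). In case (b) we have $D_xF(x,t)x>0$ on $S$, so the first set equals $\{x\in B,\ 0\le t\le t_1,\ D_xF=0\}$ and is closed as well. By 2, $K$ is the intersection of $\Sigma$ with $\{t<t_1,\ x\in Y\}\cup\{x\in W\}$, so it is also open in $\Sigma$.

Thus $C\subset K$. On $K$ we have $t\le\max\{t_1,\ 1/(1+\min_{\bar W}v)\}<1$. All conditions used are strict conditions on compact sets, which gives the last assertion. ∎

**Example 4.2** For $u=(\xi,\eta)\in\mathbb R^2$ put

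$$\rho:=\xi^2+\eta^2,\qquad\chi:=\eta(\rho-\xi-2),\qquad\Pi:=\rho^2+4\rho,\qquad V_0:=\{(\xi-1)^2+\eta^2<9/4\}.$$

A direct calculation gives

$$\xi\chi_\eta-\eta\chi_\xi=(1+\xi)(\rho-2\xi).$$

On $\partial V_0$ this equals $\frac54(1+\xi)>0$. So $D\chi$ and $D\rho$ are linearly independent on $\partial V_0$. This remains true if a function of $\rho$ is added to $\chi$.

Furthermore, $\|D^2\chi\|\le6\|u\|+1$ and $D^2\Pi\succeq(4\|u\|^2+8)I$. Hence $D^2(\Pi\pm\chi)\succeq\frac{19}4I$. The gradients of $\Pi\pm\chi$ at $0$ have norm $2$, so the minimizers of these two functions have norm at most $8/19$ and lie in $V_0$.

In $\mathbb R^{2l}$ we write $u=(u_1,\dots,u_l)$ with $u_i\in\mathbb R^2$, and put $V:=V_0^l$. Every point of $\partial V$ has a component $u_i\in\partial V_0$. Consequently:

$(*)$ If $D\psi_i$ and $D\gamma_i$ are linearly independent on $\partial V_0$ for each $i$, then the gradients of $\sum_i\psi_i(u_i)$ and $\sum_i\gamma_i(u_i)$ are linearly independent on $\partial V$.

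**Theorem 4.3** *Let $n$ be even, and let $c\in B^\circ$ satisfy $v(c)>0$, with the maximum attained by a single index $j_0$. Assume that $Dg_{j_0}(c)=0$ and that $D^2g_{j_0}(c)$ is nonsingular with an even number of negative eigenvalues. Then the embedding is not successful for some strongly convex polynomial $f$ of degree six, nor for any data sufficiently close in $C^1(B)$.*

**Proof:** Put $g:=g_{j_0}$ and $n=2l$. There are an invertible matrix $Q$ and signs $\varepsilon_i$ such that $g(c+Qu)-g(c)$ has the quadratic part $\gamma(u):=\sum_i\varepsilon_i\rho(u_i)$. Let $\psi(u):=\sum_i(\Pi+\chi)(u_i)$. For $\delta>0$ write $x=c+\delta Qu$ and put

$$f_0(x):=\psi(u)+\delta^{-5}\|x-c\|^6,\qquad W:=c+\delta QV.$$

The polynomial $f_0$ is strongly convex. As $\delta\to0$, the functions $f_0$ and $\delta^{-2}(g-g(c))$ of the variable $u$ tend to $\psi$ and $\gamma$ in $C^1(\bar V)$.

For small $\delta$, the set $\bar W$ lies in $B^\circ$ and meets the first assumption of Lemma 4.1. Condition (T1) follows from $(*)$. Condition (T2) holds because the minimizer of $\psi$ lies in $V$. On $S$, the first term of $f_0$ has a gradient of order $O(\delta^{-4})$. The second contributes $6\delta^{-5}\|x-c\|^4(x-c)^Tx$ to $Df_0(x)x$, which is at least a positive constant times $\delta^{-5}$. So (T3)(b) holds, and Lemma 4.1 applies. ∎

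In odd dimension, Theorem 3.3 rules out a trap that stays away from $S$. We now build one that joins two points of $S$.

**Theorem 4.4** *Let $n\ge3$ be odd, $s=1$ and $g_0\in C^2(\mathbb R^n,\mathbb R)$. Assume that $g_0|_S$ has two nondegenerate critical points $c_0\neq c_1$ of even index at which $g_0>0$. Then there is a constraint $g$ with $M\ne\emptyset$, equal to $g_0$ outside a compact subset of $B^\circ$, such that for each choice of $x^0$ and $w_1$ the embedding is not successful for some $f$.*

**Proof:** Let $n-1=2l$, and let $\Delta\subset\mathbb R^{2l}$ be a closed ball centred at $0$ that contains $\bar V$ in its interior. For $k=0,1$, choose a chart $\kappa_k$ of $S$ with $\kappa_k(0)=c_k$ in which $g_0-g_0(c_k)$ has the quadratic part $\gamma_k(u)=\sum_i\varepsilon_{k,i}\,\rho(u_i)$, $\varepsilon_{k,i}=\pm1$. Reflecting one coordinate reverses the orientation of $\kappa_k$ without changing $\gamma_k$.

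*Step 1: a family of pairs.* For each $i$, write $\varepsilon:=\varepsilon_{0,i}$ and $\varepsilon':=\varepsilon_{1,i}$. We deform a pair of functions on $\mathbb R^2$ in three stages:

$$(\chi+\Pi,\ \varepsilon\rho)\ \to\ (\chi,\ \varepsilon\rho)\ \to\ (\varepsilon\varepsilon'\chi,\ \varepsilon'\rho)\ \to\ (\varepsilon\varepsilon'\chi-\Pi,\ \varepsilon'\rho).$$

The first and last stages are linear. The middle stage is constant if $\varepsilon=\varepsilon'$; otherwise it rotates the target plane $\mathbb R^2$ through the angle $\pi$. The two gradients stay linearly independent on $\partial V_0$.

Summing over $i$ gives a smooth family $(\psi_\zeta,\gamma_\zeta)$, $0\le\zeta\le1$, whose second members join $\gamma_0$ to $\gamma_1$. By $(*)$ and compactness there is $e>0$ with the following property: on $\partial V$, the vector $D\psi_\zeta$ is linearly independent of every vector within distance $e$ of $D\gamma_\zeta$. The functions $\psi_0$ and $-\psi_1$ are strongly convex, with minimizers in $V$.

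*Step 2: the objective.* Choose $A$ so large that on $\Delta$ we have $\partial_\zeta\psi_\zeta+A>0$ and $\psi_1+A-\psi_0\ge3$. Let $m$ be a smooth convex function of two variables, nondecreasing in each, with $\max\le m\le\max+\frac12$ and $m(a,b)=\max\{a,b\}$ for $|a-b|\ge1$. Then

$$\Omega:=\{(u,y)\in\mathbb R^{2l}\times\mathbb R\mid m\big(\psi_0(u)-y,\ y-\psi_1(u)-A\big)\le0\}$$

is a compact convex body with smooth boundary, hence diffeomorphic to $B$. Over $\Delta$ it is given by $\psi_0(u)\le y\le\psi_1(u)+A$. By convexity, the only critical points of $y$ on $\partial\Omega$ are its minimizer and its maximizer. Both lie over $V$.

Choose $\delta>0$ so small that the discs $\kappa_k(\delta\Delta)$ are disjoint, $g_0>0$ on them, and on $\Delta$

$$\delta^2|\gamma_\zeta|<1,\qquad\big\|\delta^{-2}D_u[g_0(\kappa_k(\delta u))]-D\gamma_k(u)\big\|<e/2.\tag{4.1}$$

Orient the charts suitably. By Theorem 2.3 there is then a diffeomorphism $\Theta:\Omega\to B$ with

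$$\Theta\big(u,\psi_k(u)+kA\big)=\kappa_k(\delta u),\qquad u\in\Delta,\quad k=0,1.$$

Let $f_0:=y\circ\Theta^{-1}$, extended smoothly to $\mathbb R^n$. The mapping

$$\iota(u,\zeta):=\Theta\big(u,\psi_\zeta(u)+A\zeta\big)$$

embeds $\Delta\times[0,1]$ into $B$. Its image meets $S$ exactly for $\zeta\in\{0,1\}$, and $f_0\circ\iota=\psi_\zeta(u)+A\zeta$. The set $W:=\iota(V\times[0,1])$ is open in $B$, and (T2) and (T3)(a) hold.

*Step 3: the constraint.* Let $\alpha:[0,1]\to[0,1]$ be smooth and equal to $1$ near $0$ and $1$. For $u$ near $\bar V$ define

$$g\circ\iota:=\alpha(\zeta)\,g_0\circ\iota+(1-\alpha(\zeta))\big(1+\delta^2\gamma_\zeta(u)\big).$$

Take the support of $\alpha$ close enough to $\{0,1\}$. Then (4.1) and continuity give $g>0$ on $\bar W$ and $\|\delta^{-2}D_u(g\circ\iota)-D\gamma_\zeta\|<e$.

Thus $D_u(f_0\circ\iota)$ and $D_u(g\circ\iota)$ are linearly independent on $\partial V\times[0,1]$. For $\zeta\in\{0,1\}$ the $u$-directions are tangent to $S$. So (T1) holds.

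Using a cutoff in $u$ supported in the interior of $\Delta$, extend $g$ so that $g-g_0$ has compact support in $B^\circ$. Finally, subtract a bump function supported in $B^\circ\setminus\bar W$ to obtain $M\ne\emptyset$. Lemma 4.1 applies for all $x^0$ and $w_1$. ∎

**Theorem 4.5**

*(A) Let $n\ge2$ and $s=1$. Let $g_0\in C^2(\mathbb R^n,\mathbb R)$, and assume that the critical points of $g_0|_S$ with $g_0>0$ are nondegenerate in the sense of Definition 3.5. The following are equivalent:*

*(i) The embedding is successful for all $f$, $x^0$, $w_1$ and all constraints $g$ that coincide with $g_0$ near $S$ and have $M\ne\emptyset$.*

*(ii) $n$ is odd, and at most one of these critical points has even index.*

*(B) Let $n$ and $s$ be arbitrary and $S\subset M$. Assume that $\max_Bv$ is positive and is attained at a point with a single most violated constraint, whose Hessian there is negative definite. Then the embedding is successful for every $f$ if and only if $n$ is odd.*

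**Proof:** (A) Theorem 3.6 shows that (ii) implies (i). If $n$ is odd and (ii) fails, Theorem 4.4 contradicts (i). If $n$ is even, change $g_0$ inside $B^\circ$ so that it has a positive nondegenerate local maximum and takes a negative value elsewhere. Then Theorem 4.3 contradicts (i).

(B) For odd $n$ use Theorem 3.6. For even $n$ the maximizer lies in $B^\circ$ and has index $n$, so Theorem 4.3 applies. ∎

**Example 4.6** Let $q=9$ and $g(x)=4+3\|x\|^2-\|x\|^4$, so that $M=\{2\le\|x\|\le3\}$. The origin is an infeasible nondegenerate local minimizer of $g$. The EnMFCQ fails there, and a component of the parametric feasible set shrinks to this point and disappears. In dimensions $1,3,5,\dots$ the embedding is nevertheless successful for every objective. In dimensions $2,4,6,\dots$ it fails for a nonempty open set of objectives.

## 5 Conclusions and further remarks

(i) In dimension one the embedding $\hat P(t)$ succeeds on every feasible problem. In odd dimensions $n\geq3$ a condition on the sphere replaces the EnMFCQ. In even dimensions no condition on the sphere can do so.

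(ii) The setting $M\subset B^\circ$ of [4] is not covered by Theorem 3.6 when $n\ge3$. For $s=1$ and nondegenerate data this is unavoidable: the minimizer and maximizer of $g|_S$ are then infeasible and have even index, so Theorem 4.4 applies. Theorem 3.3 remains valid in that setting. In odd dimension a failing component must contain all three g.c. points of $\hat P(0)$.

(iii) Success yields a feasible g.c. point. We do not claim that this point is stationary, and we give no bound for the work needed to trace $C$.

(iv) For several constraints, we have proved the condition of Theorem 3.6 to be sufficient, but not necessary. Its proof gives the same sign to all $g_j$ on an obstacle. Theorem 3.2 also allows mixed signs, and the resulting invariants may give further guarantees.

## References

[1] Allende Allonso, S., Guddat, J. and Nowack, D., A modified standard embedding for linear complementarity problems, Kybernetika 40 (2004), 551-570.

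[2] Deimling, K., Nonlinear Functional Analysis, Springer-Verlag, Berlin, 1985.

[3] Eaves, B.C. and Scarf, H., The solution of systems of piecewise linear equations, Math. Oper. Res. 1 (1976), 1-27.

[4] Fandom Noubiap, R., On Modifications of the Standard Embedding in Nonlinear Optimization, Preprint, Humboldt-Universität zu Berlin.

[5] Gfrerer, H., Guddat, J., Wacker, Hj. and Zulehner, W., Pathfollowing methods for Kuhn-Tucker curves by an active index set strategy, Lect. Notes Control Inform. Sci. 66, Springer-Verlag, Berlin, 1985, 111-132.

[6] Guddat, J., Guerra, F. and Jongen, H.Th., Parametric Optimization: Singularities, Pathfollowing and Jumps, Teubner and Wiley, Chichester, 1990.

[7] Günzel, H., Stationary Point Sets: Convex Quadratic Optimization is Universal in Nonlinear Optimization, arXiv:1210.6817.

[8] Hirsch, M.W., Differential Topology, Springer-Verlag, 1976.

[9] Jongen, H.Th., Jonker, P. and Twilt, F., Critical sets in parametric optimization, Math. Program. 34 (1986), 333-353.

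[10] Kojima, M. and Hirabayashi, R., Continuous deformation of nonlinear programs, Math. Program. Study 21 (1984), 150-198.

[11] Levine, H.I., Mappings of manifolds into the plane, Amer. J. Math. 88 (1966), 357-365.

[12] Lin, Z., Li, Y. and Yu, B., A combined homotopy interior point method for general nonlinear programming problems, Appl. Math. Comput. 80 (1996), 209-224.

[13] Rabinowitz, P.H., Some global results for nonlinear eigenvalue problems, J. Funct. Anal. 7 (1971), 487-513.

[14] Smale, S., A convergent process of price adjustment and global Newton methods, J. Math. Econom. 3 (1976), 107-120.

[15] Watson, L.T., Theory of globally convergent probability-one homotopies for nonlinear programming, SIAM J. Optim. 11 (2000), 761-780.
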